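\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Err}{\mathrm{Err}}
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Asymptotic generalization error\\ of graph convolutional networks on arbitrary features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact high-dimensional predictions for the test accuracy of a trained graph convolutional network (GCN) rest on two models of Gaussian features and on the replica method. We show that the features need not be modeled: the randomness of the graph is enough to close the equations. We prove an exact asymptotic characterization of a linear GCN of any fixed depth, trained by convex risk minimization on a directed or undirected stochastic block model of any diverging degree. The features, the labels and the train set may be deterministic. They are subject only to a norm bound and to a delocalization condition, which holds for independent nodes with $2+\delta$ moments. The single-layer formulae of Duranthon and Zdeborov\'a are special cases. As consequences, we obtain the convergence rates for general features and settle, at large graph signal $\lambda$, the conjecture that the optimal self-loop strength is about $1/\lambda$. This scaling holds if and only if the features alone misclassify a positive fraction of the nodes and their margins have an exponentially light left tail.
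\end{abstract}

\section{Introduction and related work}

A tight theory of generalization usually comes at the price of a synthetic model for the data. An attributed graph has two components, the edges and the node features, and the existing tight predictions for graph neural networks model both. This article keeps a model for the edges and lets the features be essentially arbitrary.

\paragraph{Tight predictions for graph networks:}
Shi, Pan, Hu and Dokmani\'c \cite{shi} predicted the performance of a one-layer GCN trained by ridge regression on the contextual stochastic block model (CSBM), whose features are a Gaussian mixture. Duranthon and Zdeborov\'a \cite{dz24}, the work we build on, treated convex losses and regularizations, and added the GLM--SBM, whose labels are the sign of a linear function of Gaussian features. For each model their main result is a system of twelve scalar equations. They later treated several convolution steps and symmetric graphs on the CSBM \cite{dz25}. These three works use the non-rigorous replica method and replace the adjacency matrix by a Gaussian matrix, which \cite{dz24,dz25} expect to be valid for any diverging degree. Rigorous analyses such as \cite{baranwal,wang} concern separability and exact recovery, again for Gaussian features.

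The dependence on the law of the features is thus left open. From the two Gaussian models and an experiment with fashion-MNIST images, \cite{dz24} conjectures that a self-loop strength $1/\lambda$ is close to optimal in general. Deciding this requires a theory for general features.

\paragraph{Rigorous tools in high dimension:}
The convex Gaussian min-max theorem \cite{cgmt} and its recent version for matrix variables \cite{ghane} require independent Gaussian entries, so they cover neither a symmetric nor a Bernoulli graph. Non-separable iterations on Gaussian matrices are understood through conditioning \cite{bolthausen,bmn}, and convex estimators can be reached as limits of iterations \cite{bm}. For other matrices, universality can fail when an iterate localizes \cite{lovig}. Han and Shen \cite{han} transfer properties of regression estimators beyond Gaussian designs, using Lindeberg's method \cite{chatterjee} on sets of bounded vectors and leave-one-out bounds in the style of \cite{elkaroui}. We use all these ideas except the min-max theorem.

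\paragraph{Main contribution:}
We derive a single system of self-consistent equations in which the feature matrix enters as a given object. For smooth losses we prove that it has a solution, that its prediction is unique, and that it describes the trained GCN. This holds for every polynomial filter, for directed and undirected graphs, and for degrees that diverge arbitrarily slowly. The hinge loss is handled by smoothing. Specializing to one layer and Gaussian features proves Results 3.1 and 3.2 of \cite{dz24}, under assumptions that include the three losses and the regularization studied there.

We then solve the equations at large regularization. The convergence rate of one layer depends on two moments of the feature margins, while a suitable two-layer filter has a rate that does not depend on the features. The optimal self-loop strength depends on the whole law of the margins, through its Laplace transform, so no Gaussian model with matching moments can predict it in general. Every statement labeled Result is proved in the appendices.

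\section{Models, setup}

\paragraph{Data and graph:}
There are $N$ nodes, with labels $y\in\{\pm1\}^N$ and features $X\in\R^{N\times M}$ of rows $x_i$. We set $t_i=1$ for train nodes and $t_i=0$ for test nodes. Unless stated otherwise $(X,y,t)$ is deterministic, and $M$ is any function of $N$. Given these data, the $A_{ij}$ are Bernoulli with
\begin{equation}
\E A_{ij}=\frac dN+\frac{\lambda}{N}\sqrt{d(1-d/N)}\;y_iy_j\ ,\qquad\text{and we set}\qquad S=\frac{A-\frac dN\mathbf 1\mathbf 1^T}{\sqrt{d(1-d/N)}}\ .
\end{equation}
In the directed case all entries are independent. In the undirected case $A$ is symmetric, with independent entries for $i\le j$.

\paragraph{Architecture and training:}
Fix a depth $K\ge1$ and a filter $q(x)=x^K+\sum_{k<K}q_kx^k$; another leading coefficient can be absorbed in $X$. With $\bar X=X/\sqrt N$, the trained weights and the output are
\begin{equation}\label{eq:erm}
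w^*=\operatorname*{argmin}_{w\in\R^M}\ L\big(q(S)\bar Xw\big)+r\gamma(w)\ ,\qquad h^*=q(S)\bar Xw^*\ ,\qquad L(h)=\sum_it_i\,l(y_ih_i)\ .
\end{equation}
The network of \cite{dz24} is $q(x)=x+c$ on the directed graph, $c$ being the self-loop strength.

\paragraph{Assumptions:}
We let $N\to\infty$ with $\lambda$, $r>0$, $q$ and $l$ fixed. The letter $C$ denotes constants that do not depend on $N$.
\begin{itemize}
\item[(A1)] $d\to\infty$ and $d\le N/2$.
\item[(A2)] $\gamma-\|\cdot\|^2/2$ is convex and $0=\gamma(0)\le\gamma(w)\le C(N+\|w\|^2)$. It need not be separable.
\item[(A3)] $l\ge0$ is convex. It is either \emph{smooth}, meaning that $l'$ is Lipschitz (square and logistic losses), or Lipschitz (hinge loss).
\item[(A4)] $\|X\|_\op\le C\sqrt N$.
\end{itemize}

\paragraph{Notation:}
$\|\cdot\|$ is the Euclidean or Frobenius norm. In any dimension we write $\langle u,v\rangle=u\cdot v/N$ and $\|u\|_N=\|u\|/\sqrt N$. The map $\clip_B$ projects each entry onto $[-B,B]$. For random arrays, $x\approx x'$ means that $\phi_N(x)-\E\phi_N(x')\to0$ in probability for all real functions $\phi_N$ that are $1$-Lipschitz for $\|\cdot\|_N$.

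\section{Asymptotic characterization of the performances of the GCN}

We first write the optimality conditions of \eqref{eq:erm} in terms of forward vectors $h_0,\dots,h_K$ and backward vectors $p_K,\dots,p_0$ in $\R^N$. Those that get multiplied by the graph form the matrix
\[
U=(h_0,\dots,h_{K-1},p_1,\dots,p_K)\in\R^{N\times2K}\ ,\qquad S[U]:=(Sh_0,\dots,Sh_{K-1},S^Tp_1,\dots,S^Tp_K)\ .
\]
For $Y\in\R^{N\times2K}$ with columns $Y_k$, consider the system
\begin{equation}\label{eq:sys}
\begin{gathered}
h_0=\bar Xw\ ,\qquad \bar X^Tp_0\in r\,\partial\gamma(w)\ ,\qquad h=h_K+\sum_{k<K}q_kh_k\ ,\qquad p_K\in-\partial L(h)\ ,\\
h_k=Y_k\ ,\qquad p_{k-1}=Y_{K+k}+q_{k-1}p_K\qquad(1\le k\le K)\ .
\end{gathered}
\end{equation}
Training amounts to solving \eqref{eq:sys} with $Y=S[U]$. We call $\sigma=h_0$ the projected features.

The \emph{effective problem} contains no graph. It has order parameters $m\in\R^{1\times2K}$ and $Q,V\in\R^{2K\times2K}$, and it consists of \eqref{eq:sys} with
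\begin{equation}\label{eq:eff}
Y=\lambda\,y\,m+Z+UV\ ,\qquad\text{the rows of $Z$ being independent }\mathcal N(0,Q)\ .
\end{equation}
The self-consistent equations are
\begin{equation}\label{eq:sc}
m=\frac1N\E\,y^TU\ ,\qquad Q=\mathcal D\Big(\frac1N\E\,U^TU\Big)\ ,\qquad QV=\mathcal O\Big(\frac1N\E\,Z^TU\Big)\ ,\qquad V=\mathcal O(V)\ .
\end{equation}
For the undirected graph $\mathcal D$ and $\mathcal O$ are the identity. For the directed graph $\mathcal D$ keeps the two diagonal $K\times K$ blocks and $\mathcal O$ keeps the two others. A \emph{solution} is a triple $(m,Q,V)$ together with square-integrable random arrays satisfying \eqref{eq:sys}--\eqref{eq:sc}. The expectations do not average over $X$.

\begin{result}[The equations are well posed]\label{res:exist}
Assume (A2)--(A4) with $l$ smooth. For every $N$ a solution exists, and all solutions give the same law to $(U,Y,w,h)$. There is a solution with $\|m\|+\|Q\|+\|V\|\le C$ for which \eqref{eq:sys}--\eqref{eq:eff} determine $(U,Y,w,h)$ uniquely as a $C$-Lipschitz function of $Z$.
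\end{result}

\begin{result}[Performances on arbitrary features]\label{res:main}
Assume (A1)--(A4) with $l$ smooth. Assume that the mean projected features of the effective problem are delocalized:
\begin{equation}\label{eq:deloc}
\lim_{B\to\infty}\limsup_{N\to\infty}\|\E\sigma-\clip_B(\E\sigma)\|_N=0\ .
\end{equation}
Then $w^*\approx w$ and, for all $1$-Lipschitz functions $\phi_i:\R\to\R$, which may depend on $N$ and on the data,
\begin{equation}\label{eq:main}
\frac1N\sum_{i=1}^N\big(\phi_i(h_i^*)-\E\phi_i(h_i)\big)\longrightarrow0\qquad\text{in probability.}
\end{equation}
If moreover $d/\log N\to\infty$, then $(w^*,h^*)\approx(w,h)$.
\end{result}

Let $\hat R$ be the train set or the test set, of size proportional to $N$. By \eqref{eq:main} the accuracy on $\hat R$ is
\[
\frac1{|\hat R|}\sum_{i\in\hat R}\Prob(y_ih_i>0)+o_\Prob(1)\ ,
\]
provided the averaged law of the $h_i$ has no asymptotic atom at $0$. The average of a Lipschitz loss is also given by \eqref{eq:main}. The average square loss is the square of a Lipschitz function of $h^*$, so it is covered by the last statement.

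\begin{result}[Independent nodes]\label{res:iid}
Let the triples $(x_i,y_i,t_i)$ be independent, with $\E|x_i\cdot e|^{2+\delta}\le C$ for some $\delta>0$, all $i$ and all unit vectors $e$. Assume (A1)--(A3), and (A4) with probability tending to one.
\begin{enumerate}
\item If $l$ is smooth, the conclusions of Result \ref{res:main} hold without assuming \eqref{eq:deloc}, the expectations being conditional on $(X,y,t)$.
\item If $l$ is Lipschitz, they hold for any solution of \eqref{eq:sys}--\eqref{eq:sc}. They also hold up to an error $C\sqrt\eta$ for the solution in which $l$ is replaced by its Moreau envelope $l_\eta$, which is smooth.
\end{enumerate}
\end{result}

Nothing is assumed on the dependence between the coordinates of $x_i$, nor between $x_i$ and $y_i$. Any i.i.d.\ sub-Gaussian features of bounded mean with $M=O(N)$ qualify.

For deterministic data, \eqref{eq:deloc} cannot simply be dropped; the mechanism is the localization pointed out in \cite{lovig}. Take a directed graph with $d=o(N)$ and $\lambda>0$, the filter $q(x)=x$, and the single feature $X=y+\sqrt Ne_1$. Only $o(N)$ nodes are linked to node $1$, so the accuracy is $\Phi(\pm\lambda)+o_\Prob(1)$ according to the sign of $w^*$, where $\Phi$ is the normal distribution function. The equations count the large entry in $Q$, and at large $r$ they give $\Phi(\lambda/\sqrt2)$.

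\paragraph{The two Gaussian models:}
Let $N/M\to\alpha$, let $u\sim\mathcal N(0,I_M)$, and let the train set be an independent fraction $\rho$ of the nodes. In the CSBM $y$ is uniform and $X-\sqrt{\mu/N}\,yu^T$ is standard Gaussian. In the GLM--SBM $X$ is standard Gaussian and $y=\sign(Xu)$. Take $q(x)=x+c$, a directed graph and $\gamma(w)=\sum_\nu\gamma_0(w_\nu)$.

We restate the equations of \cite{dz24} for both models at once. Let $u,\varsigma,\xi,\zeta,\chi$ be standard Gaussian scalars and let $t$ be Bernoulli of mean $\rho$, all independent of each other and of $(y,z)$. For the CSBM set $z=\sqrt\mu\,y$ and $\beta=0$. For the GLM--SBM set $z\sim\mathcal N(0,\alpha)$, $y=\sign z$ and $\beta=\alpha$. With $Q_w^\perp=Q_w-\beta m_w^2$, the scalars $(h,\sigma,g,p,w)$ satisfy
\begin{equation}\label{eq:scalar}
\begin{gathered}
h=c\sigma+\lambda m_\sigma y+\sqrt{Q_\sigma}\,\zeta+V_\sigma g\ ,\qquad p=cg+\hat m_\sigma y+\hat Q_\sigma^{1/2}\xi-\hat V_\sigma\sigma\ ,\qquad g\in-ty\,\partial l(yh)\ ,\\
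\sigma=m_wz+(Q_w^\perp)^{1/2}\chi+V_wp\ ,\qquad \hat m_wu+\hat Q_w^{1/2}\varsigma-\hat V_ww\in r\,\partial\gamma_0(w)\ ,
\end{gathered}
\end{equation}
and the twelve equations are
\begin{equation}\label{eq:twelve}
\begin{aligned}
m_\sigma&=\E y\sigma\ ,&Q_\sigma&=\E\sigma^2\ ,&V_\sigma&=\hat Q_\sigma^{-1/2}\,\E\xi\sigma\ ,\\
\hat m_\sigma&=\lambda\E yg\ ,&\hat Q_\sigma&=\E g^2\ ,&\hat V_\sigma&=-Q_\sigma^{-1/2}\,\E\zeta g\ ,\\
m_w&=\alpha^{-1}\E uw\ ,&Q_w&=\alpha^{-1}\E w^2\ ,&V_w&=\alpha^{-1}\hat Q_w^{-1/2}\,\E\varsigma w\ ,\\
\hat m_w&=\E zp+\beta m_w\hat V_w\ ,&\hat Q_w&=\E p^2\ ,&\hat V_w&=-(Q_w^\perp)^{-1/2}\,\E\chi p\ .
\end{aligned}
\end{equation}
Indeed \eqref{eq:scalar} is the stationarity condition of the potentials $\psi_{\rm out}$ and $\psi_w$ of \cite{dz24}, and substituting it in the equations of that paper gives \eqref{eq:twelve}. For the GLM--SBM we use the form of their Appendix A.3, before $z$ is integrated out.

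\begin{result}[Performances on the CSBM and the GLM--SBM]\label{res:gauss}
Assume (A1)--(A3). Take any solution of \eqref{eq:scalar}--\eqref{eq:twelve} with $Q_\sigma,\hat Q_\sigma,Q_w^\perp,\hat Q_w>0$, in which $w$ is a function of $(u,\varsigma)$ and $(h,\sigma,g,p)$ is a function of $(y,z,t,\xi,\zeta,\chi)$. Then $N^{-1}\sum_i\phi(y_i,t_i,h_i^*)\to\E\phi(y,t,h)$ in probability for every Lipschitz $\phi$. If $d/\log N\to\infty$, the train and test square losses converge as well.
\end{result}

\paragraph{Outline of the proof:}
We recombine \eqref{eq:sys} into the fixed-point equation of a contraction, which remains a contraction when $S$ is replaced by any bounded operator. Equations \eqref{eq:eff}--\eqref{eq:sc} say that $Y=\bm S[U]$ for an operator $\bm S$ acting on random vectors. This yields uniqueness, and the a priori bound needed for existence. Finitely many steps of the contraction behave alike for $\bm S$ and for a Gaussian matrix. By \eqref{eq:deloc} the iterates can be clipped, and clipped iterations behave alike for a Gaussian matrix and for the graph without its high-degree nodes. A convexity argument puts these nodes back. The details are in Appendices \ref{app:main} and \ref{app:random}.

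\section{Consequences}

We now take the limit of large regularization, which \cite{dz24} found numerically to be optimal or close to optimal. We work in the setting of Result \ref{res:iid}, with $\lambda>0$, $\gamma=\|\cdot\|^2/2$, and $l$ smooth with $l'(0)<0$. The $t_i$ are Bernoulli of mean $\rho\in(0,1)$, independent of $(X,y)$. Define
\[
\Sigma=XX^T/N\ ,\qquad v_i=y_i(\Sigma y)_i\ .
\]
Thus $v_i$ is the margin of node $i$ for the linear classifier $X^Ty/N$, which ignores the graph. We assume that, in probability, $\tr\Sigma^k/N\to s_k$ for $k=1,2$ and the empirical law of the $v_i$ converges, with its second moment, to the law of a variable $v$. We set
\[
a=\E v\ ,\qquad b=\E v^2\ ,
\]
and we assume $a>0$. We write $\bar\Phi=1-\Phi$, and $\Err$ for the expected fraction of misclassified test nodes when $N\to\infty$ and then $r\to\infty$. The inner limit may be taken as an upper or a lower limit, with the same outcome.

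\begin{result}[Convergence rates]\label{res:rates}
For the directed graph and $q(x)=x$,
\begin{equation}\label{eq:one}
\Err=\bar\Phi\bigg(\frac{\lambda a}{\sqrt{b+s_2/(\rho\lambda^2)}}\bigg)\ ,\qquad\text{so}\qquad\lim_{\lambda\to\infty}\frac{-\log\Err}{\lambda^2}=\frac{a^2}{2b}\le\frac12\ .
\end{equation}
For the undirected graph and $q(x)=x^2-1$, with $n=\lambda\rho(\lambda^2a+s_1)$,
\begin{equation}\label{eq:two}
\Err=\bar\Phi\bigg(\frac{\lambda n}{\sqrt{n^2+\lambda^4\rho^2b+(\lambda^2\rho^2+\rho)s_2+2\lambda^2\rho^2as_1+\rho s_1^2}}\bigg)\ ,
\end{equation}
so that $\Err/\bar\Phi(\lambda)\to e^{b/(2a^2)}$ as $\lambda\to\infty$.
\end{result}

On the CSBM $v$ is Gaussian, with mean and variance both equal to $(1+\mu)/\alpha$. On the GLM--SBM $v=1/\alpha+\sqrt{2/\pi}\,|\xi|+\zeta/\sqrt\alpha$. In both cases $s_2=(1+\alpha)/\alpha^2$, and \eqref{eq:one} returns the accuracies and the rates of \cite{dz24}. The bound $1/2$ observed there is the Cauchy--Schwarz inequality $a^2\le b$, so it holds for all features, with equality only for constant margins.

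The rate in \eqref{eq:two} is $1/2$ whatever the features. An undirected signal $\lambda$ corresponds to a directed signal $\lambda/\sqrt2$, so this is the Bayes-optimal rate given in \cite{dz24} for the two Gaussian models. That two layers reach it on the CSBM was predicted in \cite{dz25}. The term $-1$ in the filter removes the backtracking walks, and with them the influence of the margin of a node on its own output.

We turn to self-loops. Let $\Err(c)$ be the error for $q(x)=x+c$ on the directed graph. To ensure that the limit exists, we take it along a subsequence of $N$ that does not depend on $(\lambda,c)$; the next result holds for any such choice. Call $c^*=c^*(\lambda)\ge0$ \emph{optimal} if $\Err(c^*)\le(1+o(1))\inf_{c\ge0}\Err(c)$ as $\lambda\to\infty$. Define
\[
\mathcal L(x)=\E\exp(-xav/b)\in(0,\infty]\ ,\qquad x\ge0\ .
\]

\begin{result}[Optimal self-loop strength]\label{res:loop}
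Let $\lambda\to\infty$. If $\mathcal L$ is finite near $x>0$, then $\Err(x/\lambda)/\Err(0)\to\mathcal L(x)$. For every optimal $c^*$:
\begin{enumerate}
\item if $\Prob(v<0)>0$ and $\mathcal L(x)<\infty$ for some $x>0$, then $\lambda c^*\to x^*\in(0,\infty)$, the unique minimizer of $\mathcal L$;
\item if $\mathcal L(x)=\infty$ for all $x>0$, then $\lambda c^*\to0$ and $\Err(1/\lambda)/\Err(0)\to\infty$;
\item if $v\ge0$ almost surely, then $\lambda c^*\to\infty$.
\end{enumerate}
\end{result}

For Gaussian margins $x^*=b/(b-a^2)$. On the CSBM this is $(1+\mu+\alpha)/\alpha$, the value found in \cite{dz24}. It is close to $1$ when $a^2\ll b$, which may explain why $\lambda c^*\simeq1$ was measured there on two similar classes of images.

The conjecture $c^*\simeq1/\lambda$ does not hold in general. Take one feature $x_i=y_i\tilde v_i$, where the $\tilde v_i$ are i.i.d.\ with positive mean and $2+\delta$ moments. Then $v$ is proportional to $\tilde v$, so the three cases occur. If $\tilde v=\pm1$ with mean $\theta\in(0,1)$, then $x^*=\operatorname{artanh}(\theta)/\theta$, which takes every value above $1$. If $\tilde v-1$ is a Student variable with three degrees of freedom, the rule $c=1/\lambda$ is worse than no self-loop by a diverging factor.

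\section{Conclusion}

On a stochastic block model of large degree, the graph acts on a trained linear GCN through a rank-one signal, a Gaussian field and a local reaction term, whatever the law of the features. This gives the exact performance of the network, and it separates the predictions of the Gaussian models that are general, such as the bound on the one-layer rate, from those that are not, such as the self-loop rule.

The analysis has limits. The regularization is strongly convex with quadratic growth, whereas \cite{dz24} states its prediction for any strictly convex one. For the hinge loss, existence of a solution is proved only after smoothing. We give no speed of convergence in $N$ and $d$. It would also be interesting to treat features whose spectrum violates (A4).

\appendix

\section{Proof for deterministic data}\label{app:main}

In this appendix $l$ is smooth. We fix $C_0\ge|\lambda|+3$, large enough to bound the norms of the matrices $S'$ and $W'$ of Section \ref{app:trim}.

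\subsection{The optimality conditions as a contraction}

A star on a function denotes its convex conjugate. Let $F$ be the conjugate of $p\mapsto(r\gamma)^*(\bar X^Tp)$, and let $G(p)=L^*(-p)$. Both are conjugates of functions with $C$-Lipschitz gradient, so they are $\kappa$-strongly convex for a constant $\kappa\in(0,1]$. The function $G$ is separable. In \eqref{eq:sys} we have $w=\nabla(r\gamma)^*(\bar X^Tp_0)$, so $w$ and $h$ are $C$-Lipschitz functions of $(U,Y)$. The nonlinear relations read $p_0\in\partial F(h_0)$ and $-h\in\partial G(p_K)$.

For $1\le k<K$ put $\epsilon_k=p_k-q_kp_K-Y_{K+k+1}$ and $\epsilon'_k=h_k-Y_k$. For any $\theta\in(0,1)$, system \eqref{eq:sys} is equivalent to the following relations, one for each column of $U$:
\[
\begin{aligned}
(h_0)&\quad0\in\partial F(h_0)-q_0p_K-Y_{K+1}\ ,&\qquad(h_k)&\quad0=\epsilon_k+\theta^k\epsilon_k'\ ,\\
(p_K)&\quad0\in\partial G(p_K)+\textstyle\sum_{k<K}q_kh_k+Y_K\ ,&(p_k)&\quad0=-\epsilon'_k+\theta^{K-k}\epsilon_k\ .
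\end{aligned}
\]
With the convex function $\Psi(U)=F(h_0)+G(p_K)-\frac\kappa2(\|h_0\|^2+\|p_K\|^2)$, they take the form
\begin{equation}\label{eq:incl}
0\in\partial\Psi(U)+UJ_0+YJ
\end{equation}
for two fixed $2K\times2K$ matrices $J_0$ and $J$. For rows $u,v\in\R^{2K}$ define
\[
|u|_\theta^2=\sum_{k=1}^K\big(\theta^{k-1}u_k^2+\theta^{K-k}u_{K+k}^2\big)\ ,\qquad\omega(u,v)=\sum_{k=1}^K(v_ku_{K+k}-v_{K+k}u_k)\ .
\]
For a matrix, $|\cdot|_\theta^2$ is summed over the rows. Writing $u=(h_0,\dots,p_K)$ for a single row and expanding,
\begin{align*}
uJ_0\cdot u&=\kappa h_0^2+\kappa p_K^2+\sum_{1\le k<K}\big(\theta^kh_k^2+\theta^{K-k}(p_k^2-q_kp_kp_K)\big)\ ,\\
vJ\cdot u&=\omega(u,v)-\sum_{1\le k<K}\big(\theta^ku_{k+1}v_k+\theta^{K-k}u_{K+k}v_{K+k+1}\big)\ .
\end{align*}
The first line is at least $(\kappa-C\sqrt\theta)|u|_\theta^2$. We can therefore fix $\theta$ with $C_0\sqrt\theta\le\kappa/4$ such that
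\begin{equation}\label{eq:forms}
uJ_0\cdot u\ge\tfrac\kappa2|u|_\theta^2\ ,\qquad|vJ\cdot u-\omega(u,v)|\le\sqrt\theta\,|u|_\theta|v|_\theta\ .
\end{equation}
We will compare with the point $U^\circ=(0,\dots,0,-\nabla L(0))$. It has bounded entries, and $-\kappa U^\circ\in\partial\Psi(U^\circ)$.

\begin{lemma}\label{lem:contr}
There are a constant $\vartheta<1$ and a $C$-Lipschitz map $\Theta$, with $\|\Theta(0,0)\|_N\le C$, such that \eqref{eq:incl} is equivalent to $U=\Theta(U,Y)$, and $U\mapsto\Theta(U,S[U])$ is a $\vartheta$-contraction whenever $\|S\|_\op\le C_0$. This remains true for an operator $S$ on $L^2(\Omega;\R^N)$, with its adjoint in place of $S^T$ and $\Theta$ applied pointwise.
\end{lemma}
\begin{proof}
The sum of $\omega$ over the rows of $(U,S[U])$ is $\sum_k(Sh_{k-1}\cdot p_k-S^Tp_k\cdot h_{k-1})=0$. In $L^2$ the same holds in expectation. By \eqref{eq:forms}, the bounded linear map $\mathcal AU=UJ_0+S[U]J$ satisfies
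\[
\mathcal AU\cdot U\ge\tfrac\kappa4|U|_\theta^2\ge\tfrac\kappa4\theta^K\|U\|^2\ .
\]
So $I-\eta\mathcal A$ is a contraction for a small constant $\eta$. Take $\Theta(U,Y)=\prox_{\eta\Psi}(U-\eta UJ_0-\eta YJ)$. The proximal map is $1$-Lipschitz and sends $(1-\eta\kappa)U^\circ$ to $U^\circ$, which bounds $\Theta(0,0)$.
\end{proof}

\subsection{An operator that replaces a Gaussian matrix}

A Gaussian matrix $\Xi$ has dimensions proportional to $N$ and either independent $\mathcal N(0,1/N)$ entries, or is symmetric with variance $1/N$ off the diagonal and $2/N$ on it. We allow finitely many independent ones. We index them and their transposes by types $a$, with $\Xi_{\bar a}=\Xi_a^T$; a symmetric matrix has $\bar a=a$.

Let $\cH$ denote the square-integrable random vectors on a probability space with separable $L^2$, in the dimension given by the context, with inner product $\E\langle\cdot,\cdot\rangle$. A \emph{representation} is a family of linear maps $\Gamma_a:\cH\to\cH$, with the same input and output dimensions as $\Xi_a$, whose outputs are jointly centered Gaussian with
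\[
\E(\Gamma_a\bm x)_i(\Gamma_{a'}\bm x')_j=\delta_{aa'}\delta_{ij}\,\E\langle\bm x,\bm x'\rangle\ .
\]
We set $\bm\Xi_a=\Gamma_a+\Gamma_{\bar a}^*$, whose adjoint is $\bm\Xi_{\bar a}$. For the $N\times N$ matrix that has the symmetry of the graph, the $\Gamma_a$ are isometries, and we define
\[
\bm S=\lambda y\,\E\langle y,\cdot\rangle+\bm\Xi\ ,\qquad\|\bm S\|_\op\le|\lambda|+2\ .
\]
This is a variant of the description of semicircular elements by creation and annihilation operators \cite{vdn}; see \cite{jp} for a related description of iterative algorithms. Infinite-dimensional convex problems are used to solve self-consistent equations in \cite{bk}.

We will use the following formula. Suppose that $\bm x$ is a function of finitely many $\bm\xi_j=\Gamma_{a_j}\bm e_j$, the $\bm e_j$ being orthonormal within each type. If $\bm e$ is orthogonal to those of type $a$, then $\Gamma_a\bm e$ is centered and independent of $\bm x$. Hence
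\begin{equation}\label{eq:adj}
\Gamma_a^*\bm x=\sum_{j:\,a_j=a}\bm e_j\,\E\langle\bm\xi_j,\bm x\rangle\ .
\end{equation}

\begin{lemma}\label{lem:embed}
Suppose that $Z$ has independent $\mathcal N(0,Q)$ rows and that $(U,Z,Q,V)$ satisfies the last three equations of \eqref{eq:sc}. Then, on an extension of the probability space, there is a representation with $\bm\Xi[U]=Z+UV$.
\end{lemma}
\begin{proof}
Add countably many independent standard Gaussian vectors. In the undirected case set $\Gamma U_k=Z_k$ for each column, which is consistent because $Q$ is the Gram matrix of $U$. Map an orthonormal basis of the orthogonal complement to the new vectors. These are independent of $U$, so $\Gamma^*U_k$ lies in the span of the columns of $U$. Moreover
\[
\E\langle U_j,\Gamma^*U_k\rangle=\E\langle Z_j,U_k\rangle=(QV)_{jk}=\E\langle U_j,(UV)_k\rangle\ ,
\]
so $\Gamma^*U_k=(UV)_k$. In the directed case, define $\Gamma_a$ in this way from the first $K$ columns and $\Gamma_{\bar a}$ from the last $K$, with disjoint sets of new vectors. The same computation applies with $j$ and $k$ in opposite blocks.
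\end{proof}

Borrowing the term of \cite{yang}, a \emph{program} is a fixed number of steps, each of which creates a vector in one of three ways:
\begin{enumerate}
\item by applying to the earlier vectors a deterministic $C$-Lipschitz map $f$ with $\|f(0)\|_N\le C$;
\item as $u\langle v,x\rangle$, where $x$ is an earlier vector and $u,v$ are deterministic with $\|u\|_N,\|v\|_N\le C$;
\item as $\Xi_ax$, where $x$ is an earlier vector.
\end{enumerate}
In a representation, the last two steps are read as $u\,\E\langle v,\bm x\rangle$ and $\bm\Xi_a\bm x$.

\begin{lemma}\label{lem:gauss}
The joint law of the vectors $\bm x$ of a program does not depend on the representation. If $x$ denotes the vectors computed with Gaussian matrices, then $x\approx\bm x$.
\end{lemma}
\begin{proof}
Orthonormalize successively, within each type, the vectors that get multiplied. By induction and \eqref{eq:adj}, each $\bm x$ is a function of the resulting independent standard Gaussian vectors, and this function does not depend on the representation. This is the first claim.

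For the second we use Gaussian conditioning \cite{bolthausen,bmn}. It is enough to prove it along a further subsequence of any subsequence. We construct inductively vectors $\bm e_j$, orthonormal in $\cH$ within each type $a_j$, and set $\bm\xi_j=\Gamma_{a_j}\bm e_j$. On the side of the matrices we construct independent standard Gaussian vectors $\xi_j$, and vectors $e_j$ that depend on $\xi_1,\dots,\xi_{j-1}$ and are orthonormal for $\langle\cdot,\cdot\rangle$ within each type. We maintain two properties.
\begin{itemize}
\item[(i)] Let $(v,\bm v)$ be a vector of the program, or $(e_j,\bm e_j)$, or $(\Xi_{a_j}e_j,\bm\Xi_{a_j}\bm e_j)$. There is a $C$-Lipschitz map $\varphi_v$ with $\|\varphi_v(0)\|_N\le C$ such that $\|v-\varphi_v(\xi)\|_N\to0$ in probability and $\|\bm v-\varphi_v(\bm\xi)\|_\cH\to0$.
\item[(ii)] Conditioning on $\xi$ conditions the matrices exactly on the products $\Xi_{a_j}e_j$. Moreover $\Xi_{a_j}e_j-\xi_j$ is in the span of the $e_k$ with $k\le j$ of type $\bar a_j$.
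\end{itemize}
By the Gaussian Poincar\'e inequality, the inner product of two maps as in (i) has variance $O(1/N)$. So inner products between the vectors of (i), the $\xi_j$ and deterministic vectors agree on the two sides up to $o_\Prob(1)$. Steps of the first two kinds thus preserve (i).

Consider a step $\Xi_ax$. Subtract from $\bm x$ its projection on the $\bm e_j$ of type $a$, and subtract from $x$ the same combination of the $e_j$. Pass to a subsequence on which the norm of the remainder converges. If the limit is $0$, then (i) for $\Xi_ax$ follows from linearity and the boundedness of the operators. Otherwise let $\bm e$ be the normalized remainder, with its map $\varphi_e$. Let $e$ be obtained from $\varphi_e(\xi)$ by Gram--Schmidt against the $e_j$ of type $a$, so that $\|e-\varphi_e(\xi)\|_N\to0$. The conditional law of the matrix gives
\[
\Xi_ae=\xi'+\sum_{j:\,a_j=\bar a}e_j\langle\Xi_{\bar a}e_j,e\rangle+\varepsilon\ .
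\]
Here $\xi'$ is a new standard Gaussian vector, completed by independent noise in the directions already explored. The term $\varepsilon$ is a combination, with coefficients $O_\Prob(N^{-1/2})$, of the $e_j$ of type $\bar a$ and, if $\bar a=a$, of $e$. This preserves (ii). By (ii) and the orthogonality of $e$, we have $\langle\Xi_{\bar a}e_j,e\rangle=\langle\xi_j,e\rangle$. On the other side, \eqref{eq:adj} gives
\[
\bm\Xi_a\bm e=\Gamma_a\bm e+\sum_{j:\,a_j=\bar a}\bm e_j\,\E\langle\bm\xi_j,\bm e\rangle+o(1)\ .
\]
The coefficients agree, which proves (i) for $\Xi_ae$ and hence for $\Xi_ax$. At the end, (i) and Gaussian concentration give $x\approx\bm x$.
\end{proof}

\subsection{Proof of Result \ref{res:exist}}\label{app:exist}

\paragraph{Uniqueness.}
By Lemma \ref{lem:embed}, a solution satisfies $Y=\bm S[U]$ in some representation. By Lemma \ref{lem:contr}, $U$ is then the limit in $\cH$ of the iterates of $U\mapsto\Theta(U,\bm S[U])$ started at $0$. The law of these iterates and of their images by $\bm S[\cdot]$ does not depend on the representation, by Lemma \ref{lem:gauss}.

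\paragraph{Admissible reactions.}
As for operator-valued semicircular equations \cite{hrs}, we look for $V$ in a set defined by a positivity condition. Consider the inequality
\begin{equation}\label{eq:adm}
\omega(u,uV)\ge\frac\kappa8|uV|_\theta^2-\frac{2\theta}\kappa|u|_\theta^2\qquad\text{for all }u\in\R^{2K}\ .
\end{equation}
It defines a compact convex set that contains $0$. With $P=\operatorname{diag}(I_K,-I_K)$ we have $\omega(uP,vP)=-\omega(u,v)$. So this set is stable under $V\mapsto-PVP$, and hence under $\mathcal O$, which is $V\mapsto(V-PVP)/2$ in the directed case. Let $\mathcal V$ be its subset where $V=\mathcal O(V)$.

For $V\in\mathcal V$, \eqref{eq:forms} and \eqref{eq:adm} give $uVJ\cdot u\ge-\frac{4\theta}\kappa|u|_\theta^2$, and so
\begin{equation}\label{eq:mono}
u(J_0+VJ)\cdot u\ge\tfrac\kappa4|u|_\theta^2\ .
\end{equation}
As in Lemma \ref{lem:contr}, inclusion \eqref{eq:incl} with $Y=Y^\circ+UV$ therefore has a unique solution $U=\mathcal U_V(Y^\circ)$. By monotonicity of $\partial\Psi$, the increments of this map satisfy
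\begin{equation}\label{eq:incr}
\tfrac\kappa4|\delta U|_\theta^2+\delta Y^\circ J\cdot\delta U\le0\ .
\end{equation}
Thus $\mathcal U_V$ is $C$-Lipschitz, and comparison with $U^\circ$ gives $\|\mathcal U_V(Y^\circ)\|_N\le C(1+\|Y^\circ\|_N)$. A change of $V$ can be moved into $Y^\circ$, so also
\begin{equation}\label{eq:cont}
\|\mathcal U_V(Y^\circ)-\mathcal U_{\tilde V}(Y^\circ)\|_N\le C\|V-\tilde V\|(1+\|Y^\circ\|_N)\ .
\end{equation}

At a point of differentiability, let $D_i$ be the Jacobian of row $i$ of $U$ with respect to row $i$ of $Y^\circ$. Perturb only this row, in the direction $u$, and put $v=uD_i$. Then \eqref{eq:incr} gives $uJ\cdot v\le-\frac\kappa4|v|_\theta^2$. As $\omega$ is antisymmetric, \eqref{eq:forms} yields
\[
\omega(u,v)\ge\frac\kappa4|v|_\theta^2-\sqrt\theta\,|u|_\theta|v|_\theta\ge\frac\kappa8|v|^2_\theta-\frac{2\theta}\kappa|u|_\theta^2\ .
\]
So every $D_i$ satisfies \eqref{eq:adm}.

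\paragraph{Existence.}
Let $\mathcal K$ be the compact convex set of triples with $Q=\mathcal D(Q)\succeq0$, $\|m\|+\|Q\|\le\Lambda$ and $V\in\mathcal V$. Let $\xi,\xi'$ be independent standard Gaussian $N\times2K$ matrices and let $\varepsilon\in(0,1]$. For a point of $\mathcal K$ put $Z=\xi Q^{1/2}$, $U=\mathcal U_V(\lambda ym+Z+\varepsilon\xi')$ and
\[
m'=\frac{\E y^TU}N\ ,\quad Q'=\mathcal D\Big(\frac{\E U^TU}N\Big)\ ,\quad V'=\frac1N\sum_i\E D_i\ ,\quad\tau=\min\Big(1,\frac\Lambda{\|m'\|+\|Q'\|}\Big)\ .
\]
Gaussian integration by parts gives $V'=\E\xi'^TU/(\varepsilon N)$ and $QV'=\E Z^TU/N$. By the first identity and \eqref{eq:cont}, the map $(m,Q,V)\mapsto\tau(m',Q',\mathcal O(V'))$ is continuous. It sends $\mathcal K$ to itself, so it has a fixed point by Brouwer's theorem.

At this point Lemma \ref{lem:embed} applies to $(U,Z/\sqrt\tau,Q/\tau,V/\sqrt\tau)$. Hence $U=\Theta(U,\bm S_\tau[U]+\varepsilon\xi')$, where $\bm S_\tau=\tau\lambda y\,\E\langle y,\cdot\rangle+\sqrt\tau\,\bm\Xi$ has norm at most $C_0$. Lemma \ref{lem:contr} gives $\|U\|_\cH\le C$, uniformly in $\Lambda$, $\varepsilon$ and $N$. For a large constant $\Lambda$ this forces $\tau=1$, and then \eqref{eq:sc} holds. Finally let $\varepsilon\to0$ along a sequence on which the fixed points converge in $\mathcal K$. By \eqref{eq:cont}, $U$ converges in $\cH$, and the limit is a solution with the stated properties. \qed

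\paragraph{A bound at each node.}
For any point of $\mathcal K$, the $i$-th rows of the solution of \eqref{eq:sys}--\eqref{eq:eff} satisfy
\begin{equation}\label{eq:site}
\|U_{i\cdot}\|+\|Y_{i\cdot}\|\le C\big(1+|\sigma_i|+\|Z_{i\cdot}\|\big)\ .
\end{equation}
Indeed, let $u$ be row $i$ of $U-U^\circ$ with its first entry set to zero, and take the scalar product of row $i$ of \eqref{eq:incl} with $u$. The term in $\partial F$ disappears. Since $G$ is separable, the remaining term of $\partial\Psi$ is at least $-\kappa U^\circ_{i\cdot}\cdot u$. Then \eqref{eq:mono} gives $|u|_\theta^2\le C(1+|\sigma_i|+\|Z_{i\cdot}\|)\|u\|$, which implies \eqref{eq:site}.

\subsection{Gaussian equivalence}\label{app:trim}

Write $S=\lambda yy^T/N+W$. The entries of $W$ are centered, are bounded by $2/\sqrt d$, and have variance $(1+O(d^{-1/2}))/N$. For small $d$ the norm of $W$ is not bounded, so we trim the graph.

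Call a node \emph{bad} if its degree, counting both directions, exceeds $10d$. By Chernoff's bound this has probability at most $e^{-c_1d}$ for a constant $c_1>0$, also conditionally on the presence of a bounded number of given edges. Let $A'$ be $A$ without the edges at bad nodes. Define $S'$ from $A'$ as $S$ is defined from $A$, and let $W'=S'-\lambda yy^T/N$. Let $I$ be the set of nodes within distance $K$ of a bad node, ignoring directions.

We use \cite[Theorem 2.1]{llv}: in a graph on $n$ nodes with independent edges, whose largest edge probability is $D/n$, the following holds with probability at least $1-1/n$. If one deletes the edges at any set of at most $10n/D$ nodes, and the maximal degree becomes $D'$, then $\|A'-\E A\|_\op\le C(\sqrt D+\sqrt{D'})$.

By Markov's inequality there are at most $N/d$ bad nodes with probability tending to one. Loops change the norm by at most $1$, and a directed graph can be seen as a bipartite graph on $2N$ nodes. So $\|W'\|_\op$ and $\|S'\|_\op$ are at most $C_0$ with probability tending to one.

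\begin{lemma}\label{lem:trim}
We have $\E|I|=o(N)$. Moreover $q(S)-q(S')=\Delta_0+\Delta_1$, where $\|\Delta_1\|_\op=o_\Prob(1)$, the matrix $\Delta_0$ vanishes outside $I\times I$, and
\[
\sup_{\|v\|_N\le1}\E\|\Delta_0v\|_N^2\to0\ ,\qquad\sup_{\|v\|_N\le1}\frac1N\|\Delta_0v\|_1=o_\Prob(1)\ .
\]
\end{lemma}
\begin{proof}
Ignore directions. A walk that visits $k$ new nodes uses at least $k$ distinct edges. So the expected number of walks of length at most $2K$ from a given node is at most $Cd^{2K}$. For walks that visit a bad node it is at most $Cd^{2K}e^{-c_1d}$. This bounds $\E|I|$.

Expand $q(S)-q(S')$ as a combination, with bounded coefficients, of words of length at most $K$ in $A'$, $A''=A-A'$ and $E=d\mathbf 1\mathbf 1^T/N$. Each word contains $A''$. Let $\Delta_0$ collect the words without $E$. They vanish outside $I\times I$.

For any word $T$ in $A'$ and $A''$, the entries of $T^TT\mathbf 1$ and $TT^T\mathbf 1$ count walks. Their means are at most $Cd^{2K}$, and at most $Cd^{2K}e^{-c_1d}$ if $T$ contains $A''$. The same bounds follow for $\E\|T\mathbf 1\|_N^2$ and $\E\|T^T\mathbf 1\|_N^2$. Since $T$ has nonnegative entries,
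\[
\|Tv\|^2\le\sum_j(T^TT\mathbf 1)_jv_j^2\ ,\qquad\frac1N\|Tv\|_1\le\|T^T\mathbf 1\|_N\|v\|_N\ .
\]
This proves the claims on $\Delta_0$. A word $T_0ET_1\cdots ET_k$ with $k\ge1$ has operator norm at most $d^k\|T_k^T\mathbf 1\|_N\prod_{j<k}\|T_j\mathbf 1\|_N$. Each of these norms is $O_\Prob(d^K)$ and one is $O_\Prob(d^Ke^{-c_1d/2})$. This bounds $\Delta_1$.
\end{proof}

\begin{lemma}\label{lem:univ}
Consider a program with one $N\times N$ matrix of the same symmetry as the graph. Suppose that every vector multiplied by this matrix or its transpose is an output of $\clip_B$, with $B$ fixed. If $x$ is computed with $W'$, then $x\approx\bm x$.
\end{lemma}
\begin{proof}
For a matrix $H$, write the successive products as $Y_s=H_{a_s}f_s(Y_1,\dots,Y_{s-1})$ for $s\le T$. Here $H_a$ is $H$ or $H^T$, and $f_s$ is $C$-Lipschitz with values in $[-B,B]^N$. Call the result $Y(H)$. A Lipschitz function of the program is a $C$-Lipschitz function $\psi(Y)$. Let $\psi_N$ be the mean of the same function of $\bm x$. By Lemma \ref{lem:gauss}, $\psi(Y(\Xi))-\psi_N\to0$ in probability, and we must show the same for $Y(W')$.

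\emph{Step 1: fourth moments.} We claim that, for $H=\Xi$ and for $H=W'$,
\begin{equation}\label{eq:fourth}
\E\big[Y_{s,i}(H)^4\,;\ \|H\|_\op\le C_0\big]\le C\ .
\end{equation}
Let $H^{(i)}$ be $H$ with row and column $i$ set to zero, and let $v_s^{(i)}=f_s(Y(H^{(i)}))$. When $\|H\|_\op\le C_0$,
\[
\|Y_s(H)-Y_s(H^{(i)})\|\le C\sum_{s'<s}\|Y_{s'}(H)-Y_{s'}(H^{(i)})\|+|(H_{a_s}v_s^{(i)})_i|+C_0B\ .
\]
As $Y_{s,i}(H^{(i)})=0$, we get $|Y_{s,i}(H)|\le C\big(1+\sum_{s'}|(H_{a_{s'}}v_{s'}^{(i)})_i|\big)$. For $H=\Xi$, the $v_s^{(i)}$ are bounded and independent of row and column $i$, which proves \eqref{eq:fourth}.

For $H=W'$, suppose first that neither $i$ nor any of its neighbors is bad. Then row and column $i$ are those of $W$. Also $H^{(i)}$ coincides with the matrix obtained by deleting $i$ first and trimming afterwards, which is independent of the edges at $i$. The same argument applies, because $\E(Wv)_i^4$ and $\E(W^Tv)_i^4$ are at most $CB^4$ for fixed $v\in[-B,B]^N$. The remaining event has probability at most $Cde^{-c_1d}$, and $|Y_{s,i}(W')|\le CB\sqrt d$ always. This proves \eqref{eq:fourth}.

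\emph{Step 2: approximate trajectories.} Fix $\varepsilon>0$, let $\chi(x)=x^2/(1+x^2)$, and define
\[
\mathcal Y=\Big\{Y:\ |\psi(Y)-\psi_N|\le\varepsilon,\ \sum_{s,i}Y_{s,i}^4\le\Lambda N\Big\}\ ,\qquad
\mathcal E(H,Y)=\frac1N\sum_{s,i}\chi\big((H_{a_s}f_s(Y)-Y_s)_i\big)\ .
\]
Let $\mathcal E(H)=\min_{Y\in\mathcal Y}\mathcal E(H,Y)\in[0,T]$. By \eqref{eq:fourth} we can fix $\Lambda$ such that $Y(\Xi)\in\mathcal Y$, and hence $\mathcal E(\Xi)=0$, with probability at least $1/2$ for large $N$. Since $\mathcal E$ is Lipschitz for the operator norm, $\mathcal E(\Xi)$ has variance $O(1/N)$. So $\E\mathcal E(\Xi)\to0$.

We transfer this to $W'$ by Lindeberg's method, as in \cite{han}. Take a $\delta$-net $\mathcal Y_\delta\subset\mathcal Y$ for $\|\cdot\|_N$, of size at most $(C/\delta)^{NT}$, and set
\[
\mathcal E_\beta(H)=-\frac1{\beta N}\log\sum_{Y\in\mathcal Y_\delta}e^{-\beta N\mathcal E(H,Y)}\ .
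\]
This function is bounded. When $\|H\|_\op\le C_0$, it differs from $\mathcal E(H)$ by at most $C\delta+T\log(C/\delta)/\beta$. One independent entry of $H$ enters at most $2T$ terms of $N\mathcal E(H,Y)$, with coefficients at most $B$, and $\chi$ has bounded derivatives. So the first three derivatives of $\mathcal E_\beta$ in this entry are at most $C_\beta/N$. Replace the entries one at a time and expand to second order. The third absolute moments and the off-diagonal differences of variances are $O(1/(N\sqrt d))$, and the diagonal variances are $O(1/N)$. Therefore
\[
|\E\mathcal E_\beta(W)-\E\mathcal E_\beta(\Xi)|\le C_\beta\,d^{-1/2}\ .
\]
The matrix $W-W'$ vanishes outside $I\times I$ and $\chi\le1$, so $|\mathcal E_\beta(W)-\mathcal E_\beta(W')|\le T|I|/N$. Letting $N\to\infty$, then $\beta\to\infty$, then $\delta\to0$, we obtain $\E\mathcal E(W')\to0$.

\emph{Step 3: the true trajectory.} Let $\hat Y\in\mathcal Y$ attain $\mathcal E(W')$, and let $\varrho_s=Y_s(W')-\hat Y_s$. Suppose that $\|\varrho_{s'}\|_N=o_\Prob(1)$ for $s'<s$. Then $\|Y_s(W')-W'_{a_s}f_s(\hat Y)\|_N=o_\Prob(1)$, and Step 2 gives $N^{-1}\sum_i\chi(\varrho_{s,i})=o_\Prob(1)$. By Cauchy--Schwarz,
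\[
\|\varrho_s\|_N^4\le\Big(\frac1N\sum_i\chi(\varrho_{s,i})\Big)\Big(\frac1N\sum_i(\varrho_{s,i}^2+\varrho_{s,i}^4)\Big)\ .
\]
The last factor is $O_\Prob(1)$ by \eqref{eq:fourth} and the definition of $\mathcal Y$. By induction $\|Y(W')-\hat Y\|_N=o_\Prob(1)$. So $|\psi(Y(W'))-\psi_N|\le\varepsilon+o_\Prob(1)$, and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{Proof of Result \ref{res:main}}\label{app:proof}

Let $(\bm U,\bm w,\bm h)$ be the solution built in Section \ref{app:exist}, placed in a representation by Lemma \ref{lem:embed}. Each $\sigma_i-\E\sigma_i$ is a centered $C$-Lipschitz function of standard Gaussians, so it has a bounded fourth moment. With \eqref{eq:deloc} and \eqref{eq:site}, this gives
\begin{equation}\label{eq:ui}
\delta_B:=\limsup_N\big(\|\bm U-\clip_B\bm U\|_\cH+\|\bm h-\clip_B\bm h\|_\cH\big)\xrightarrow[B\to\infty]{}0\ .
\end{equation}

\paragraph{The trimmed graph.}
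Let $(U',w',h')$ describe the network trained with $S'$. Run the program
\[
U^0=0\ ,\qquad U^{n+1}=\clip_B\Theta(U^n,S'[U^n])\ .
\]
In the representation, Lemma \ref{lem:contr} gives $\|\bm U^{n+1}-\bm U\|_\cH\le\vartheta\|\bm U^n-\bm U\|_\cH+\delta_B+o(1)$. So $\bm U^n$ is within $C(\vartheta^n+\delta_B)+o(1)$ of $\bm U$. The residual $\|U^n-\Theta(U^n,S'[U^n])\|_N$ is a Lipschitz function of the program. By Lemma \ref{lem:univ} it is at most $C(\vartheta^n+\delta_B)+o_\Prob(1)$, and by Lemma \ref{lem:contr} a bound of the same form holds for $\|U^n-U'\|_N$. Apply Lemma \ref{lem:univ} to $(U^n,S'[U^n])$, and let $n,B\to\infty$ after $N$. We obtain $(U',S'[U'])\approx(\bm U,\bm S[\bm U])$, and hence
\begin{equation}\label{eq:trimmed}
(w',h')\approx(\bm w,\bm h)\ .
\end{equation}
If $d/\log N\to\infty$, there is no bad node with probability tending to one, and the proof is complete.

\paragraph{Putting the bad nodes back.}
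Let $\mathcal J$ and $\mathcal J'$ be the objectives of \eqref{eq:erm} for $S$ and $S'$, divided by $N$. Comparison with $w=0$ shows that $\|w^*\|_N,\|w'\|_N\le C$. The functions $L/N$ and $\gamma/N$ are convex and bounded on $\|\cdot\|_N$-balls, so they are uniformly Lipschitz on such balls.

We first bound $\mathcal J(w^*)$ from above. Let $\bar w=\E\bm w$. For a set $R$ of nodes let $\Pi_R$ be the orthogonal projection onto the span of the $x_i$, $i\in R$. The vector $\bm w$ is a Lipschitz function of Gaussians. So $\|\Pi_R(\bm w-\bar w)\|$ has mean at most $C\sqrt{|R|}$ by the Poincar\'e inequality, and it has sub-Gaussian fluctuations of order one. A union bound gives
\[
\E\max_{|R|\le\delta N}\|\Pi_R(\bm w-\bar w)\|_N\le C\sqrt{\delta\log(e/\delta)}\ .
\]
This maximum is a $1$-Lipschitz function of $\bm w$. By \eqref{eq:trimmed} and $|I|=o_\Prob(N)$, the vector $w''=w'-\Pi_I(w'-\bar w)$ is within $o_\Prob(1)$ of $w'$. On $I$ we have $\bar Xw''=\bar X\bar w$, and $\bar X\bar w$ is deterministic. Therefore, by Lemma \ref{lem:trim},
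\[
q(S)\bar Xw''=q(S')\bar Xw''+\Delta_0\bar X\bar w+\Delta_1\bar Xw''
\]
is within $o_\Prob(1)$ of $h'$. It follows that $\mathcal J(w^*)\le\mathcal J(w'')\le\mathcal J'(w')+o_\Prob(1)$.

For the lower bound let $g'=-\nabla L(h')$. By \eqref{eq:ui} and \eqref{eq:trimmed}, $\sum_{i\in I}(1+h_i'^2)=o_\Prob(N)$. So the nodes of $I$ contribute $o_\Prob(N)$ to $L(h')$ and to $\|g'\|^2$. In $L(h^*)$, drop the terms $i\in I$, which are nonnegative, and bound the others by their tangents at $h'$. Since the rows of $\Delta_0$ outside $I$ vanish,
\[
L(h^*)/N\ge L(h')/N-\big\langle g',q(S')\bar X(w^*-w')\big\rangle-o_\Prob(1)\ .
\]
Now $\bar X^Tq(S')^Tg'\in r\,\partial\gamma(w')$, so strong convexity yields
\[
\mathcal J(w^*)\ge\mathcal J'(w')+\tfrac r2\|w^*-w'\|_N^2-o_\Prob(1)\ .
\]
The two bounds give $\|w^*-w'\|_N=o_\Prob(1)$. By Lemma \ref{lem:trim}, $\|h^*-h'\|_1/N=o_\Prob(1)$. Together with \eqref{eq:trimmed}, this proves the result. \qed

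\section{Random features}\label{app:random}

\subsection{Proof of Result \ref{res:iid}}

\paragraph{Smooth losses.}
We work on the event where (A4) holds. The set $\mathcal K$ depends only on the constants. Fix a deterministic point $(m,Q,V)$ of $\mathcal K$, and let $U=\mathcal U_V(\lambda ym+Z)$, with $Z=\xi Q^{1/2}$ independent of the data.

Use a superscript $(i)$ for the solution with the same $(m,Q,V,Z)$ after $(x_i,y_i,t_i)$ is replaced by $(0,1,0)$. It is independent of $x_i$, and $\sigma_i^{(i)}=0$. By \eqref{eq:site}, $|p_{0,i}^{(i)}|+|h_i^{(i)}|\le C(1+\|Z_{i\cdot}\|)$. In $U^{(i)}$, replace the columns $h_0$ and $p_K$ by
\[
\bar X\nabla(r\gamma)^*(\bar X^Tp_0^{(i)})\qquad\text{and}\qquad-\nabla L(h^{(i)})\ ,
\]
computed with the true data, and call the result $\tilde U$. These columns change by vectors $\delta h_0$ and $\delta p_K$ of Euclidean norm at most $C\varepsilon_i$, where
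\[
\varepsilon_i=1+\|Z_{i\cdot}\|+|x_i\cdot w^{(i)}|/\sqrt N\ .
\]
Obtain $\tilde Y$ from $Y^{(i)}$ by subtracting $q_0\delta h_0$ from column $K$ and $q_{k-1}\delta p_K$ from each column $K+k$. This leaves $h$ and $p_0,\dots,p_{K-1}$ unchanged, so $(\tilde U,\tilde Y)$ solves \eqref{eq:sys} for the true data. In other words $\tilde U=\mathcal U_V(\tilde Y-\tilde UV)$, and the argument is within $C\varepsilon_i$ of $\lambda ym+Z$. As $\mathcal U_V$ is Lipschitz, $\|U-U^{(i)}\|\le C\varepsilon_i$. In particular $|\sigma_i|\le C\varepsilon_i$.

Condition (A4) for $X$ implies it for the modified data, and then $\|w^{(i)}\|_N\le C(1+\|Z\|_N)$. By independence, $\E[|\sigma_i|^{2+\delta};\text{(A4)}]\le C$, the expectation being over the data and $\xi$.

By \eqref{eq:cont}, the map $(m,Q,V)\mapsto\E_\xi\sigma$ has a modulus of continuity for $\|\cdot\|_N$ that does not depend on $N$ or on the data. Markov's inequality at the points of a finite net of $\mathcal K$ then gives, for each $\varepsilon>0$,
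\[
\Prob(T_B>\varepsilon)\le C_\varepsilon B^{-\delta}+o(1)\ ,\qquad T_B:=\sup_{\mathcal K}\|\E_\xi\sigma-\clip_B\E_\xi\sigma\|_N\ .
\]

Suppose that a conclusion of Result \ref{res:main} fails. Then, for some $\varepsilon>0$ and along a subsequence, there is a set of data of probability at least $\varepsilon$ on which an error larger than $\varepsilon$ has conditional probability at least $\varepsilon$. Choose $B_k$ with $\limsup_N\Prob(T_{B_k}>1/k)\le\varepsilon2^{-k-1}$. If $k_N\to\infty$ slowly enough, this set contains data that satisfy (A4) and $T_{B_k}\le1/k$ for all $k\le k_N$. These data form a deterministic sequence that satisfies \eqref{eq:deloc}, which contradicts Result \ref{res:main}.

\paragraph{Lipschitz losses.}
The envelope satisfies $l_\eta\ge0$ and $|l-l_\eta|\le C\eta$. By strong convexity the trained weights for $l$ and for $l_\eta$ are within $C\sqrt\eta$ in $\|\cdot\|_N$. By Lemma \ref{lem:trim} the outputs are within $(C+o_\Prob(1))\sqrt\eta$ in $\|\cdot\|_1/N$, and also in $\|\cdot\|_N$ when there is no bad node. This gives the approximate statement.

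By Lemma \ref{lem:embed}, a solution for $l$ satisfies, in some representation, the optimality conditions of the strongly convex functional
\begin{equation}\label{eq:func}
\bm w\in\cH\longmapsto\frac1N\E\big[L(q(\bm S)\bar X\bm w)+r\gamma(\bm w)\big]\ .
\end{equation}
It is thus within $C\sqrt\eta$ of the minimizer for $l_\eta$ in the same representation. By Lemmas \ref{lem:contr} and \ref{lem:gauss}, that minimizer has the law given by Result \ref{res:exist} for $l_\eta$. Let $\eta\to0$ after $N\to\infty$. \qed

\subsection{Proof of Result \ref{res:gauss}}

Conditionally on $u$ and on the train set, both models satisfy the assumptions of Result \ref{res:iid}. For a smooth loss, the proof of \eqref{eq:trimmed} also applies to the matrix $\lambda yy^T/N+\Xi$, with Lemma \ref{lem:gauss} in place of Lemma \ref{lem:univ} and without clipping. So this matrix and $S$ have the same asymptotic performances, and smoothing extends this to Lipschitz losses. We may therefore take the graph Gaussian.

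For the CSBM let $z=\sqrt\mu\,y$ and $\Pi=I_M$. For the GLM--SBM let $z=\sqrt\alpha\,Xu/\|u\|$, and let $\Pi$ be the projection orthogonal to $u$. In both cases
\[
\bar X=(1+o_\Prob(1))\,z\langle u,\cdot\rangle+\Xi'\Pi\ ,
\]
where the scalar factor depends only on $u$, and $\Xi'$ is an $N\times M$ Gaussian matrix independent of $(u,y,z,t)$. We condition on $(u,y,z,t)$.

For a smooth loss, proximal gradient descent on \eqref{eq:erm} is a program in $(\Xi,\Xi')$. With a small constant step it is a contraction, both for the matrices and in a representation. Let $\bm X$ and $\bm\Pi$ be the operators that stand for $\bar X$ and $\Pi$. By Lemma \ref{lem:gauss}, $(w^*,h^*)$ is related by $\approx$ to the minimizer of \eqref{eq:func} and its output, with $\bm X$ in place of $\bar X$, in any representation. Smoothing again extends this to Lipschitz losses.

It remains to identify this minimizer. Apply the scalar solution at each node and at each feature, with independent Gaussians $\xi_i,\zeta_i,\chi_i,\varsigma_\nu$. This defines vectors $h,\sigma,g,p,w\in\cH$. By the law of large numbers, their inner products converge in probability to the expectations in \eqref{eq:twelve}. Define the four maps $\Gamma$ attached to $\Xi,\Xi^T,\Xi',\Xi'^T$ by
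\[
\sigma\mapsto\|\sigma\|_\cH\,\zeta\ ,\qquad g\mapsto\|g\|_\cH\,\xi\ ,\qquad\bm\Pi w\mapsto\|\bm\Pi w\|_\cH\,\chi\ ,\qquad p\mapsto\|p\|_\cH\,\varsigma\ ,
\]
and complete them with new Gaussian vectors as in Lemma \ref{lem:embed}. Up to errors that vanish in $\cH$, we have $\bm\Pi w=w-\beta m_wu$ and, by \eqref{eq:adj} and \eqref{eq:twelve},
\begin{align*}
\bm S\sigma&=\lambda m_\sigma y+\sqrt{Q_\sigma}\,\zeta+V_\sigma g\ ,&\bm S^*g&=\hat m_\sigma y+\hat Q_\sigma^{1/2}\xi-\hat V_\sigma\sigma\ ,\\
\bm Xw&=m_wz+(Q_w^\perp)^{1/2}\chi+V_wp\ ,&\bm X^*p&=\hat m_wu+\hat Q_w^{1/2}\varsigma-\hat V_ww\ .
\end{align*}
So \eqref{eq:scalar} says that $g\in-\partial L(h)$, that $h=(\bm S+c)\bm Xw+o(1)$, and that $\bm X^*(\bm S^*+c)g+o(1)\in r\,\partial\gamma(w)$. By the two subgradient inequalities, the functional at any $w'$ is at least its value at $w$ plus
\[
\tfrac r2\|w'-w\|_\cH^2-o(1)\big(1+\|w'-w\|_\cH\big)\ .
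\]
Hence the minimizer is $w+o(1)$ and its output is $h+o(1)$. The law of large numbers concludes the proof. \qed

\section{Solution at large regularization}

Let $g=(t_iy_i)_i$, and work in a representation, conditionally on the data. By monotonicity of $\nabla L$,
\[
r\|\bm w\|_\cH^2=-\E\langle\nabla L(\bm h),\bm h\rangle\le-\E\langle\nabla L(0),\bm h\rangle\le C\|\bm w\|_\cH\ .
\]
So $\bm w$ and $\bm h$ are $O(1/r)$, and $p_K=|l'(0)|g+O(1/r)$, uniformly in $N$. Therefore $r\bm h/|l'(0)|$ is within $O(1/r)$ of
\[
h^\infty=q(\bm S)\sigma\ ,\qquad\sigma=\Sigma\,q(\bm S)^*g\ .
\]
In the cases below the test coordinates of $h^\infty$ have uniformly bounded densities. By Result \ref{res:iid}, $\Err$ is then the limit of the probability that $y_ih_i^\infty<0$ at a random test node.

We use three identities that follow from the definition of a representation: $\Gamma_a^*\Gamma_a=I$; $\Gamma_a^*$ vanishes on deterministic vectors; and $\Gamma_a^*\Sigma\Gamma_a=(\tr\Sigma/N)I$. We replace normalized traces and inner products by their limits, which creates errors $o_\Prob(1)$ in $\cH$.

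\subsection{Proof of Result \ref{res:rates}}

\paragraph{One layer.}
Take the directed graph, with $\bm\Xi=\Gamma_++\Gamma_-^*$, and $q(x)=x+c$ with $c\ge0$. Writing $\Gamma_-g=\sqrt\rho\,\xi$,
\[
\sigma=\Sigma\big(\rho(\lambda+c)y+c(g-\rho y)+\sqrt\rho\,\xi\big)\ ,\qquad h^\infty=c\sigma+\lambda y\,\E\langle y,\sigma\rangle+\Gamma_+\sigma+s_1g\ .
\]
The entries of $g-\rho y$ are independent and centered, with variance $\rho(1-\rho)$. Hence
\[
\E\langle y,\sigma\rangle\to\rho(\lambda+c)a\ ,\qquad\|\sigma\|_\cH\to\rho(\lambda+c)D_c\ ,\qquad D_c^2=b+\frac{s_2(1+c^2(1-\rho))}{\rho(\lambda+c)^2}\ .
\]
On test nodes $g_i=0$, and $\Gamma_+\sigma$ is independent of $\xi$.

For a uniform node $i$, conditioned on $t_i=0$, put $n_1=y_i(\Sigma\xi)_i$ and $n_2=y_i(\Sigma(g-\rho y))_i$. Given $(X,y,i)$, their means are $0$ and $-\rho\Sigma_{ii}\le0$. They are uniformly sub-Gaussian because $\|\Sigma\|_\op\le C$. Along a subsequence, $(v_i,n_1,n_2)$ converges in law to a triple $(v,n_1,n_2)$, which inherits
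\begin{equation}\label{eq:subg}
\E[n_j\,|\,v]\le0\ ,\qquad\E[e^{\theta_1n_1+\theta_2n_2}\,|\,v]\le e^{C(\|\theta\|+\|\theta\|^2)}\quad(\theta\in\R^2)\ .
\end{equation}
We obtain
\begin{equation}\label{eq:errc}
\Err(c)=\E\,\bar\Phi\Big(\frac{\lambda a+c(v+\nu)}{D_c}\Big)\ ,\qquad\nu=\frac{\sqrt\rho\,n_1+cn_2}{\rho(\lambda+c)}\ .
\end{equation}
At $c=0$ no subsequence is needed, and this is \eqref{eq:one}.

\paragraph{Two layers.}
Take the undirected graph and $q(x)=x^2-1$. We compute successively
\begin{align*}
p_1&=\bm Sg=\lambda\rho y+\Gamma g\ ,&\sigma&=\Sigma(\bm Sp_1-g)=\Sigma(\lambda^2\rho y+\Gamma p_1)\ ,\\
h_1&=\bm S\sigma=ny+\Gamma(\sigma+s_1g)\ ,&h^\infty&=\bm Sh_1-\sigma=\lambda ny+\Gamma h_1+s_1g\ .
\end{align*}
On a test node, $y_ih_i^\infty$ is thus Gaussian with mean $\lambda n$ and variance $\|h_1\|_\cH^2=n^2+\|\sigma+s_1g\|_\cH^2$. Since $\|\sigma\|_\cH^2=\lambda^4\rho^2b+(\lambda^2\rho^2+\rho)s_2$ and $\E\langle\sigma,g\rangle=\lambda^2\rho^2a$, this is \eqref{eq:two}. The argument of $\bar\Phi$ is $\lambda-b/(2a^2\lambda)+O(\lambda^{-3})$, which gives the limit. \qed

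\subsection{Proof of Result \ref{res:loop}}

Let $u_\lambda=\lambda a/D_0=\lambda a/\sqrt b+O(1/\lambda)$, so that $\Err(0)=\bar\Phi(u_\lambda)$. Recall that $\bar\Phi(u+\delta)/\bar\Phi(u)\to e^{-\ell}$ when $u\to\infty$ and $u\delta\to\ell$. Write $c=x_\lambda/\lambda$.

Suppose first that $x_\lambda\to x<\infty$. Then $D_c-D_0=O(\lambda^{-4})$, and the coefficients of $n_1$ and $n_2$ in $\nu$ tend to $0$. The argument in \eqref{eq:errc} is $u_\lambda+\delta$, with
\[
\delta=\frac{x_\lambda(v+\nu)}{\lambda D_c}+O(\lambda^{-3})\ ,\qquad u_\lambda\delta\to xav/b\quad\text{almost surely.}
\]
Fatou's lemma gives
\begin{equation}\label{eq:fatou}
\liminf\Err(c)/\Err(0)\ge\mathcal L(x)\ .
\end{equation}
As $\bar\Phi$ is log-concave, $\bar\Phi(u+\delta)/\bar\Phi(u)\le e^{-H(u)\delta}$ for all $\delta$, where $H=\Phi'/\bar\Phi$ and $H(u)/u\to1$. With \eqref{eq:subg} this gives $\Err(c)/\Err(0)\le(1+o(1))\,\mathcal L(x+o(1))$. The ratio therefore tends to $\mathcal L(x)$ when $\mathcal L$ is finite near $x$. The function $\mathcal L$ is continuous from the left, by monotone convergence on $\{v<0\}$ and dominated convergence elsewhere. Allowing also $c=0$, we deduce that
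\begin{equation}\label{eq:inf}
\limsup\Err(c^*)/\Err(0)\le\inf_{x\ge0}\mathcal L(x)\le1\ .
\end{equation}

Suppose next that $x_\lambda\to\infty$ and $\Prob(v<0)>0$. Choose $\varepsilon>0$ with $\Prob(v\le-2\varepsilon)>0$. For all $c\ge0$ and $\lambda\ge1$, the variable $\nu$ has nonpositive mean and bounded variance given $v$. By Cantelli's inequality, $\Prob(v+\nu\le-\varepsilon)$ is bounded below. On this event the argument in \eqref{eq:errc} is at most $(\lambda a-\varepsilon c)_+/\sqrt b$, which equals $u_\lambda-\delta'$ with $\lambda\delta'\to\infty$. Hence $\Err(c)/\Err(0)\to\infty$.

By \eqref{eq:fatou} and \eqref{eq:inf}, every finite limit point of $\lambda c^*$ minimizes $\mathcal L$. By the previous paragraph, $\lambda c^*$ is bounded when $\Prob(v<0)>0$. In case 1, $\mathcal L$ is strictly convex on its domain, and its right derivative at $0$ is $-a^2/b<0$; so its minimizer is unique and positive. In case 2 the only minimizer is $0$, and \eqref{eq:fatou} at $x=1$ gives the divergence. In case 3, $\mathcal L$ is strictly decreasing, so $\lambda c^*$ has no finite limit point. \qed

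\end{document}
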